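# Counting Distinct Feature Values in Description Logics with Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{ALCOSCC}(\mathfrak D)$ selects role successors by their values in a concrete domain $\mathfrak D$ and counts them using Presburger arithmetic. It cannot count the values themselves, as `COUNT DISTINCT` does in SQL. We add this ability, keeping the finitely branching semantics, and determine its cost for the three standard $\omega$-admissible concrete domains. Without it, consistency is ExpTime-complete for all three. If a TBox counts the values of only one feature, consistency stays ExpTime-complete over the ordered rationals, becomes NExpTime-complete over Allen's interval algebra and RCC8, and is decidable over every $\omega$-admissible concrete domain. With two or more counted features, consistency over the rationals is still decidable, but it is Ackermann-complete, like reachability in Petri nets. Over Allen's algebra and RCC8, it is then undecidable.

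## 1 Introduction

Description logics (DLs) describe an application domain through concepts and roles, and they have two standard means of handling quantities. Cardinality restrictions count the role successors of an individual. Concrete domain restrictions compare values, such as dates, intervals or regions, that are attached to individuals by features. The first can say that a customer has three loans, and the second that one of them started before another.

Baader, Borgwardt, De Bortoli and Koopmann [2] combined both in the DL $\mathcal{ALCOSCC}(\mathfrak D)$, building on $\mathcal{ALCSCC}$ [1] and on $\omega$-admissible concrete domains [4, 17]. They considered two ways in which values can interact with counting. Using numerical values as terms in cardinality constraints causes undecidability. Using values to select the successors to be counted leaves consistency in ExpTime, provided that the constraint satisfaction problem of $\mathfrak D$ is in ExpTime. This covers the rationals $\mathfrak Q$, Allen's interval algebra and RCC8.

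In this paper, we ask about a third interaction: *what happens if the values themselves are counted?* We write $f[s]$ for the set of values that the feature $f$ takes on a set $s$ of successors. The concept
$$C_{\mathsf{ex}}:=\mathsf{succ}(|\mathsf{start}[\mathsf{loan}]|=|\mathsf{loan}|)$$
then describes customers whose loans all have different start dates. The procedure of [2] does not apply to such concepts, since it meets large cardinality requirements by copying a successor together with its values.

The answer depends on the concrete domain and on the number of features whose values are counted. The table gives the complexity of consistency, and all bounds in it are tight.

| Counted features | $\mathfrak Q$ | Allen, RCC8 |
|---|---|---|
| none [2] | ExpTime | ExpTime |
| one | ExpTime (Theorem 3) | NExpTime (Theorem 6) |
| two or more | Ackermann (Theorem 4) | undecidable (Theorem 5) |

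The case of one counted feature is also decidable for every $\omega$-admissible concrete domain (Theorem 2). The last row has a short explanation. With two counted features, a set of successors can represent a bijection from earlier values to later ones. Over $\mathfrak Q$, such a bijection behaves like a counter. Over intervals and regions, it can be forced to be monotone, and then it behaves like a queue.

Several related extensions have been studied. Baader and Sattler [3] consider aggregation functions whose results are concrete values. Lutz et al. [16] consider keys that range over a whole interpretation. Demri and Gu [10] extend the ExpTime bound for concrete domains to Boolean constraints and to inverse roles, without counting values. Outside DLs, cardinalities of function images, whose notation we adopt, are treated by Yessenov et al. [21], and numbers of data values in trees by David et al. [9]. In both cases the values are unordered.

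We use three ideas from earlier work. Our elimination procedure follows [2, 17]. The connection between ordered matchings and Petri nets appears in the study of data words [5] and, closest to our setting, in Hofman and Lasota's work on linear equations with ordered data [13]. Linking nested regions by tangential parts is a device of Lutz and Wolter [18]. Two longer proofs are given in the appendix.

## 2 Preliminaries

*Concrete domains.* A concrete domain $\mathfrak D$ is a relational structure with a finite signature and domain $D$. A *constraint system* is a set of atoms over this signature, and $\mathrm{CSP}(\mathfrak D)$ is the satisfiability problem for finite systems. A system is *complete* if, for each arity $k$ in the signature, it contains exactly one atom for each $k$-tuple of its variables. We call $\mathfrak D$ *$\omega$-admissible* if $\mathrm{CSP}(\mathfrak D)$ is decidable and the following conditions hold.

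- **JEPD.** For each arity $k$ in the signature, the $k$-ary predicates partition $D^k$.
- **JD.** Equality is definable by a quantifier-free formula without equality.
- **AP.** If two finite satisfiable systems restrict to the same complete system on their shared variables, then their union is satisfiable.
- **Compactness.** A countable system is satisfiable if all its finite subsystems are.

The *diagram* of a family of values $(c_v)_{v\in V}$ is the complete system over $V$ that it satisfies. By JEPD and JD, the diagram determines which predicates and which equalities hold between these values.

Our three main domains are $\mathfrak Q=(\mathbb Q,<,=,>)$, the closed intervals with Allen's thirteen relations, and the non-empty regular closed subsets of the plane with the eight RCC8 relations. They are $\omega$-admissible, and their CSPs are in NP [4, 17].

*Linear equations.* We need two bounds on integer solutions.

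**Fact 1** ([11]). A non-negative integer combination of vectors from $\{0,\dots,M\}^k$, where $M\ge1$, is also such a combination of at most $2k\log_2(4kM)$ of these vectors.

**Fact 2** ([19]). Let $Ax=b$ be a system of $k$ integer equations, and let $L$ be the largest sum of absolute values in a row of $(A\mid -b)$. For every solution $x$ over $\mathbb N$, there is a solution $x'\le x$ over $\mathbb N$ with $\|x'\|_1\le(1+L)^k$.

The bound in [19] concerns minimal non-zero solutions of homogeneous systems. Fact 2 follows since a minimal solution $x'$ gives such a solution $(x',1)$ for $(A\mid -b)$.

*Counters and queues.* A *vector addition system with states* (VASS) is a finite automaton with counters over $\mathbb N$, which can be incremented and decremented but not tested for zero. Reachability in VASS is Ackermann-complete [8, 14, 15]. The class Ackermann is closed under primitive recursive reductions [20].

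A *channel machine* is a finite automaton with an initial state $q_0$ and a final state $q_1\neq q_0$. Each transition is either a *send* $!b$ or a *receive* $?b$ of a letter $b$. A *path* is a sequence of consecutive transitions from $q_0$ to $q_1$. A *matching* for a path is a bijection $\mu$ from its send positions to its receive positions that preserves letters and satisfies $\mu(k)>k$ for all send positions $k$.

Reading $!b$ and $?b$ as increment and decrement of a counter $b$, a path has a matching iff it is a VASS run from zero to zero. It has a *monotone* matching iff it is a run of a FIFO queue from empty to empty. Since a queue can simulate a Turing tape (see [7]), we have the following.

**Fact 3.** It is Ackermann-hard to decide whether a channel machine has a path with a matching. It is undecidable whether it has a path with a monotone matching.

## 3 Syntax and Semantics of $\mathcal{ALCOSCC}^{\#}(\mathfrak D)$

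We first recall $\mathcal{ALCOSCC}(\mathfrak D)$ [2]. An interpretation $\mathcal I$ interprets concept names as sets, role names as binary relations, individual names as elements, and feature names as partial functions into $D$. It must be *finitely branching*: every element has finitely many role successors in total. Concepts are built from concept names and nominals $\{a\}$ using $\neg$, $\sqcap$ and two kinds of restrictions.

A *CD-restriction* $\exists p_1,\dots,p_k.P$ consists of a predicate $P$ and *feature paths* $p_i$ of the form $f$ or $rf$. At an element $d$, the path $f$ denotes the set containing the $f$-value of $d$, if defined. The path $rf$ denotes the set of $f$-values of the $r$-successors of $d$. The restriction holds if some tuple in the product of these sets satisfies $P$. For a union $R$ of binary predicates, $\forall p_1,p_2.R$ abbreviates the conjunction of all $\neg\exists p_1,p_2.P$ with binary $P$ outside $R$.

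A *succ-restriction* $\mathsf{succ}(\mathfrak{con})$ holds at $d$ if the constraint $\mathfrak{con}$ is true when its *set terms* are evaluated in the set $\mathcal U$ of all successors of $d$. Set terms are Boolean combinations of $\emptyset$, $\mathcal U$, role names, concepts and *feature roles* $P(\alpha_1,\dots,\alpha_k)$. Each $\alpha_i$ is either $f$, which refers to the value at $d$, or $\mathtt{next}\,f$, which refers to the value at the successor. A successor belongs to a feature role if these values are defined and satisfy $P$.

Constraints have the forms $s\subseteq s'$, $s=s'$, $\ell=\ell'$, $\ell<\ell'$ and "$n$ divides $\ell$". Here $s,s'$ are set terms, $n\geq1$, and $\ell,\ell'$ are linear expressions in cardinalities $|s|$, with coefficients in $\mathbb N$ written in binary. A *TBox* is a finite set of inclusions $C\sqsubseteq C'$. It is *consistent* if some interpretation satisfies all of them.

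We now add *value terms*, given by
$$u::=f[s]\ \mid\ u\cup u\ \mid\ u\cap u\ \mid\ u\setminus u,$$
where $f[s]$ denotes the set of $f$-values of those elements of $s$ at which $f$ is defined. The DL $\mathcal{ALCOSCC}^{\#}(\mathfrak D)$ allows cardinalities $|u|$ in linear expressions. A feature $f$ is *counted* in a TBox if some term $f[s]$ occurs in it. Features that are not counted may still be used freely in CD-restrictions and feature roles.

**Theorem 1.** *No $\mathcal{ALCOSCC}(\mathfrak Q)$ concept is equivalent to $C_{\mathsf{ex}}$.*

*Proof.* Let $d$ have three $\mathsf{loan}$-successors, whose $\mathsf{start}$-values are $1,2,3$ in $\mathcal I$ and $1,2,2$ in $\mathcal J$. All individual names denote $d$, and everything else is empty or undefined. Every element satisfies the same CD-restrictions in both interpretations, and every successor belongs to the same feature roles. By induction, every $\mathcal{ALCOSCC}(\mathfrak Q)$ concept has the same extension in $\mathcal I$ and $\mathcal J$. However, $d$ satisfies $C_{\mathsf{ex}}$ only in $\mathcal I$. ∎

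Our upper bounds hold for the full logic. Our lower bounds hold for the satisfiability of a single concept $C$ without nominals, which amounts to the consistency of $\{\{a\}\sqsubseteq C\}$. The Ackermann, NExpTime and undecidability proofs use only value terms of the form $f[s]$.

## 4 Deciding Consistency

Let $\mathfrak D$ be $\omega$-admissible and $\mathcal T$ a TBox. We may assume that $\mathcal T$ contains a nominal. We consider only the names in $\mathcal T$, plus one role name that stands for all other roles, if there are any. Let $\mathcal M$ be the set of subconcepts of $\mathcal T$. A *type* is a subset of $\mathcal M$ that respects $\neg$, $\sqcap$ and the inclusions of $\mathcal T$.

**Definition 1.** A *pre-star* consists of a finite set $\Delta$ with a *center* $d\in\Delta$, a type for each element, a set of $r$-successors of $d$ in $\Delta$ for each role name $r$, and a partial function $\Delta\to D$ for each feature. For each individual name $a$, exactly one element must have $\{a\}$ in its type. Such elements are *named*.

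Restrictions are evaluated at $d$ by reading a concept $C$ as the set of successors whose type contains $C$. A pre-star is a *star* if each CD- or succ-restriction in $\mathcal M$ holds at $d$ iff it belongs to the type of $d$.

**Definition 2.** The *profile* of an element $e$ of a pre-star consists of

- the type of $e$;
- for each individual name $a$, the type of the element named $a$; and
- the diagram of the defined feature values of $e$ and of the named elements, over variables $f$ and $f^a$, respectively.

A profile $\pi$ is *realized over* a set $\Pi$ of profiles if there is a star whose center has profile $\pi$ and whose elements all have profiles in $\Pi$.

**Lemma 1.** *$\mathcal T$ is consistent iff there is a non-empty set $\Pi$ of profiles each of which is realized over $\Pi$.*

The proof is in Appendix A. There are exponentially many candidate profiles, so the lemma gives the usual elimination procedure. Start with all candidates, repeatedly remove one that is not realized over the current set, and accept iff the final set is non-empty. This takes exponentially many realizability tests. The difficulty is that no bound on the size of a star is given.

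*One counted feature.* For the rest of this section, $f$ is the only counted feature. We write set constraints as numerical ones; for example, $s\subseteq s'$ becomes $|s\cap s'^c|=0$. Let $s_1,\dots,s_m$ be the set terms that occur as $|s|$ or $f[s]$, and let $u_1,\dots,u_m$ be the value terms that occur as $|u|$, with repetitions if necessary.

For a set $X$ of elements of a pre-star, let $\mathrm{vec}(X)$ be the vector $(|s_1|,\dots,|s_m|,|u_1|,\dots,|u_m|)$ obtained when each $s_i$ is intersected with $X$. The vector $\mathrm{vec}(\Delta)$ determines which succ-restrictions hold. Moreover, $\mathrm{vec}$ is additive on disjoint sets that have no $f$-value in common.

A *core* is a set $K\subseteq\Delta$ that contains the center, the named elements, and witnesses for every CD-restriction in $\mathcal M$ that holds at the center. If $\mathfrak D=\mathfrak Q$, it must also contain elements that supply the least and the greatest value of each non-empty feature path. A core of polynomial size always exists. A *$K$-value* is a value of some feature at an element of $K$. A *block* is the set of all elements with a given $f$-value that is not a $K$-value.

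A *clone* of $e\notin K$ is a new element with the same type, roles and values as $e$. Deleting an element outside $K$, or adding a clone, does not change the truth of the CD-restrictions in $\mathcal M$. Nor does it change the profiles of the other elements or the set terms to which they belong. A clone of $e$ leaves all sets $f[s_i]$ unchanged. It therefore adds to $\mathrm{vec}(\Delta)$ the vector $\chi(e)\in\{0,1\}^m\times\{0\}^m$ that records which $s_i$ contain $e$.

**Lemma 2.** *If $\pi$ is realized over $\Pi$, then this is witnessed by a star with a core $K$ that is the disjoint union of a set $\Delta_0\supseteq K$ of polynomial size, blocks of size at most $m$, and clones of elements of $\Delta_0\setminus K$.*

*Proof.* Take a witnessing star and a core $K$ of polynomial size. For each $i$ and each $c\in f[s_i]$, mark one element of $s_i$ with $f$-value $c$. Call the unmarked elements outside $K$ *spare*.

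By Fact 1, the sum of $\chi(e)$ over all spare $e$ is a positive integer combination of the vectors $\chi(e)$, $e\in R$, for a set $R$ of polynomially many spare elements. Delete the spare elements outside $R$, and clone those in $R$ as the coefficients require. This preserves the numbers $|s_i|$. It also preserves the sets $f[s_i]$, since all marked elements remain. Hence the result is again a witnessing star.

Let $\Delta_0$ consist of $K\cup R$ and all marked elements whose $f$-value is a value of some feature on $K\cup R$. At most $m$ elements are marked per value, so $\Delta_0$ has polynomial size. The other marked elements form blocks of size at most $m$. ∎

For such a star, we have
$$\mathrm{vec}(\Delta)=\mathrm{vec}(\Delta_0)+\sum_{v\in\{0,\dots,m\}^{2m}}x_v\cdot v, \tag{1}$$
where $x_v$ counts the blocks $B$ outside $\Delta_0$ with $\mathrm{vec}(B)=v$ and the clones $e$ with $\chi(e)=v$.

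**Theorem 2.** *For every $\omega$-admissible $\mathfrak D$, consistency of $\mathcal{ALCOSCC}^{\#}(\mathfrak D)$ TBoxes with one counted feature is decidable. It is in NExpTime if $\mathrm{CSP}(\mathfrak D)$ is in NP, and in 2ExpTime if $\mathrm{CSP}(\mathfrak D)$ is in ExpTime.*

*Proof.* Consider a star as in Lemma 2. For each comparison in $\mathcal M$, record which of $<,=,>$ holds between its two sides. For each divisibility constraint, record the remainder. By (1), each of these records is a linear equation in the $x_v$ and at most one slack variable.

This system has polynomially many equations, exponentially many variables and exponentially bounded coefficients. By Fact 2, it has an exponentially bounded solution with $x'_v\le x_v$ for all $v$. Deleting blocks and clones accordingly gives a witnessing star of exponential size.

Whether a pre-star is a star, and which profiles it contains, depends on its values only through their diagram. It thus suffices to guess $\Pi$ and, for each $\pi\in\Pi$, a star of exponential size in which the values are replaced by a complete constraint system. We check that these systems are satisfiable and apply Lemma 1. This gives decidability and the NExpTime bound. Enumerating the guesses gives the 2ExpTime bound. ∎

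## 5 Reasoning over the Rationals

*One counted feature.* Over $\mathfrak Q$, we can duplicate a block by shifting it slightly. This makes it unnecessary to write down a star of exponential size.

**Theorem 3.** *Consistency of $\mathcal{ALCOSCC}^{\#}(\mathfrak Q)$ TBoxes with one counted feature is ExpTime-complete.*

*Proof.* Hardness is inherited from $\mathcal{ALCOSCC}(\mathfrak Q)$. For the upper bound, we test realizability in exponential time.

Let $B$ be a block of a pre-star with core $K$. Choose $\varepsilon>0$ smaller than the distance between any two distinct values in the pre-star. To *shift* $B$ is to add a copy of $B$ in which every value that is not a $K$-value is increased by $\varepsilon$.

The increased values are new, and their order relative to one another and to the $K$-values is unchanged. Each copy therefore has the same profile and belongs to the same set terms as its original. Since the $f$-value of the copies is new, $\mathrm{vec}(\Delta)$ grows by $\mathrm{vec}(B)$.

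Shifting also preserves all CD-restrictions. Those with $<$ or $>$ depend only on the least and greatest values of the two paths. These are $K$-values, and they do not change. If two paths share a value after the shift, then either this value is old and they shared it before, or it is a new value $c+\varepsilon$ and they shared $c$ before.

We claim that $\pi$ is realized over $\Pi$ iff there is a pre-star of polynomial size, with domain $\Delta_1$ and a core $K$, such that:

1. its center has profile $\pi$, all its profiles are in $\Pi$, and the CD-restrictions hold as prescribed by the type of the center;
2. adding to $\mathrm{vec}(\Delta_1)$ some non-negative integer combination of the vectors $\mathrm{vec}(B)$ of its blocks and the vectors $\chi(e)$, $e\notin K$, makes the succ-restrictions hold as prescribed by that type.

Given such a pre-star, repeatedly shifting its blocks and cloning its elements produces the required star. Conversely, take a star as in Lemma 2. By Fact 1, the sum in (1) is a positive integer combination of polynomially many vectors $v$ with $x_v>0$. For each of them that is the vector of a block outside $\Delta_0$, add one such block to $\Delta_0$. The resulting set $\Delta_1$ satisfies both conditions.

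Up to the order of their values, there are exponentially many pre-stars of polynomial size. Condition 2 is an existential Presburger formula of polynomial size. The test therefore takes exponential time. ∎

*Arbitrarily many counted features.* We now read the values of a star in increasing order. Counters keep track of the elements for which only some of the values have been read.

**Lemma 3.** *Over $\mathfrak Q$, the question whether $\pi$ is realized over $\Pi$ reduces to VASS reachability in elementary time.*

*Proof.* We proceed in three steps.

*Step 1: from pre-stars to tables.* The *row* of an element $e$ lists the defined feature values of $e$, of the center and of the named elements, in *columns* $f$, $f^\star$ and $f^a$, respectively. The *kind* of $e$ consists of its type, the role names that connect the center to it, a flag telling whether it is the center, and the diagram of its row. The kind determines the set terms that contain $e$. Together with the types of the named elements listed in $\pi$, it also determines the profile of $e$.

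Let $\mathcal K$ be the set of all kinds $\kappa$ with the following properties.

- The columns $f^\star$ and $f^a$ of $\kappa$ are those that are defined according to $\pi$, and the profile of $\kappa$ is in $\Pi$.
- If $\kappa$ is flagged, then its profile is $\pi$, and for each $f$ the columns $f$ and $f^\star$ are equal or both absent.
- If the type of $\kappa$ contains $\{a\}$, then it is the type that $\pi$ lists for $a$, and for each $f$ the columns $f$ and $f^a$ are equal or both absent.

A *table* is a finite multiset of rows, each labelled with a kind from $\mathcal K$ whose diagram it satisfies. By taking rows as elements, the pre-stars with center profile $\pi$ and all profiles in $\Pi$ correspond exactly to the tables such that:

- **(T1)** exactly one row is flagged, and each nominal occurs in the type of exactly one row;
- **(T2)** each column $f^\star$ or $f^a$ has the same value in all rows.

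*Step 2: from tables to words.* Let $k_\kappa\ge0$ be the number of distinct values in a row of kind $\kappa$. For $1\le i\le k_\kappa$, the *slot* $(\kappa,i)$ stands for the $i$-th smallest of them. Every column of $\kappa$ belongs to one slot.

Let $c_1<\dots<c_N$ be the values in a table. Its *word* is $A_1\cdots A_N$, where $A_j$ is the non-empty set of slots $(\kappa,i)$ such that $c_j$ is the $i$-th smallest value of some row of kind $\kappa$. Let $n_\kappa$ be the number of rows of kind $\kappa$, and $y_A$ the number of occurrences of the letter $A$.

The letter $A_j$ determines whether $c_j$ occurs in a given column, in a given feature path, and in a given term $f[s]$. This has two consequences.

First, (T2) and the CD-restrictions are regular properties of the word. Condition (T2) says that each of the columns concerned occurs at only one position. The restriction $\exists p_1,p_2.{<}$ says that a letter for $p_1$ strictly precedes a letter for $p_2$, and the cases $=$ and $>$ are similar. Let $\mathcal A$ be a finite automaton that checks (T2) and checks that the CD-restrictions hold as prescribed by $\pi$.

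Second, each $|s|$ is a sum of numbers $n_\kappa$, and each $|u|$ is a sum of numbers $y_A$. Hence (T1) and the prescribed truth values of the succ-restrictions form a quantifier-free Presburger condition $\psi$ on these numbers.

*Step 3: from words to counters.* Our VASS has counters $y_A$, and counters $z_{\kappa,i}$ for $0\le i\le k_\kappa$. It first puts arbitrarily many tokens on each $z_{\kappa,0}$. It then simulates $\mathcal A$ on a guessed word. For each letter $A$, it increments $y_A$ and goes through the slots $(\kappa,i)\in A$ in order of *decreasing* $i$. For each slot, it moves a positive number of tokens from $z_{\kappa,i-1}$ to $z_{\kappa,i}$.

A configuration is *final* if it lies between two letters, $\mathcal A$ is in an accepting state, all $z_{\kappa,i}$ with $i<k_\kappa$ are zero, and $\psi$ holds for $n_\kappa:=z_{\kappa,k_\kappa}$ and the $y_A$.

A table that represents a witnessing star yields a run to a final configuration. We use one token per row and move it whenever one of the values of that row is read.

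Conversely, consider such a run, and follow its individual tokens. A token of kind $\kappa$ moves exactly $k_\kappa$ times. Because of the decreasing order, it moves at most once per letter, and thus at positions $j_1<\dots<j_{k_\kappa}$ of the word. Turn it into the row of kind $\kappa$ that has the value $j_i$ in slot $i$. The resulting table has the guessed word and $n_\kappa$ rows of kind $\kappa$. It therefore represents a witnessing star.

Finally, the counter values of final configurations form a finite union of linear sets $b+\mathbb N p_1+\dots+\mathbb N p_l$, which can be computed in elementary time [19]. We append a phase that chooses one of these sets, subtracts the $p_i$ arbitrarily often, and subtracts $b$. It remains to ask whether the end of this phase is reachable with all counters zero. All objects constructed have elementary size. ∎

For the lower bound, we encode a channel machine $M$. Since the encoding is reused in Section 6, we write $\prec$ for a predicate that is a strict partial order. Over $\mathfrak Q$, it is $<$.

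The *nodes* are the successors for a role name $\mathsf{node}$. They are labelled by concept names $A_\theta$, one for each transition $\theta$. Let $\mathit{In}_q$, $\mathit{Out}_q$, $\mathit{Send}_b$ and $\mathit{Rec}_b$ be set terms for the nodes whose transition enters $q$, leaves $q$, sends $b$ and receives $b$, respectively. For a role name $t$ and set terms $X,Y$, let $\mathrm{match}(t,X,Y)$ stand for the constraints
$$t\subseteq(\mathtt{next}\,f\prec\mathtt{next}\,g),$$
$$|t|=|f[t]|=|f[t\cup X]|=|X|,\qquad |t|=|g[t]|=|g[t\cup Y]|=|Y|.$$

The concept $C_M$ is the conjunction of succ-restrictions expressing the following, where $\mathsf{step}_q$ and $\mathsf{msg}_b$ are role names.

- **(C1)** The sets $\mathsf{node}\cap A_\theta$ partition $\mathsf{node}$. Moreover, $\mathsf{node}\subseteq(\mathtt{next}\,f=\mathtt{next}\,g)$ and $|f[\mathsf{node}]|=|\mathsf{node}|$.
- **(C2)** Exactly one node satisfies the concept name $\mathsf{First}$, and it is in $\mathit{Out}_{q_0}$. Exactly one satisfies $\mathsf{Last}$, and it is in $\mathit{In}_{q_1}$.
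- **(C3)** $\mathrm{match}(\mathsf{step}_q,\ \mathit{In}_q\cap\mathsf{Last}^c,\ \mathit{Out}_q\cap\mathsf{First}^c)$ holds for every state $q$.
- **(C4)** $\mathrm{match}(\mathsf{msg}_b,\ \mathit{Send}_b,\ \mathit{Rec}_b)$ holds for every letter $b$.

**Lemma 4.**

(a) *If $d$ satisfies $C_M$, then its nodes have values $c_1\prec\dots\prec c_n$, and in this order their labels form a path of $M$. This path has a matching $\mu$ such that the pairs $(f(e),g(e))$ of the $\mathsf{msg}_b$-successors $e$, for all $b$ together, are exactly the pairs $(c_k,c_{\mu(k)})$.*

(b) *For every path of length $n$ with a matching $\mu$ and every chain $c_1\prec\dots\prec c_n$, the concept $C_M$ is satisfied by an element with these node values and one $\mathsf{msg}_b$-successor for each matched pair with letter $b$.*

*Proof.* (a) By (C1), every node has a value under both $f$ and $g$, these two values coincide, and distinct nodes have distinct values.

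Suppose that $\mathrm{match}(t,X,Y)$ holds for sets $X,Y$ of nodes. The sets $f[t]$, $f[X]$ and their union have the same finite size, so $f[t]=f[X]$. Likewise, $g[t]=g[Y]$. Both features are injective on $t$. Thus the pairs $(f(e),g(e))$ for $e\in t$ form the graph of a bijection $X\to Y$ that strictly increases values.

The bijections from (C3) combine into a value-increasing bijection $\sigma$ from the nodes other than the last to the nodes other than the first. There are finitely many nodes, so applying $\sigma^{-1}$ repeatedly to any node ends at the first node. Hence the nodes form a single $\sigma$-chain from the first node to the last. By (C2) and (C3), their labels form a path. The bijections from (C4) combine into the required matching.

(b) Create a node with $f=g=c_k$ for each position $k$. For each $k<n$, create a $\mathsf{step}_q$-successor with $(f,g)=(c_k,c_{k+1})$, where $q$ is the state between the two transitions. For each position $k$ that sends $b$, create a $\mathsf{msg}_b$-successor with $(f,g)=(c_k,c_{\mu(k)})$. Then (C1)–(C4) hold. ∎

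**Theorem 4.** *Consistency in $\mathcal{ALCOSCC}^{\#}(\mathfrak Q)$ is decidable and Ackermann-complete. Hardness holds already with two counted features.*

*Proof.* By Lemma 3, the elimination procedure needs exponentially many VASS reachability tests of elementary size. This gives the upper bound. By Lemma 4, the concept $C_M$ is satisfiable iff $M$ has a path with a matching. Hardness follows from Fact 3. ∎

## 6 Intervals and Regions

Let $\mathfrak D$ be Allen's interval algebra or RCC8. For a proper subset $x$ of $y$, we write $x\prec y$ if $x$ lies in the interior of $y$, and $x\lhd y$ otherwise. We also fix values $c_{k,l}$ for integers $1\le k\le l$.

| | $\prec$ | $\lhd$ | $c_{k,l}$ |
|---|---|---|---|
| Allen | during | starts or finishes | $[-k,l]$ |
| RCC8 | NTPP | TPP | $[-k,k]\times[-l,l]$ |

The following properties are immediate in both domains.

- **(P1)** $\prec$ is a strict partial order, and $x\lhd y$ excludes $x\prec y$.
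- **(P2)** Each of $x\prec y\lhd z$ and $x\lhd y\prec z$ implies $x\prec z$.
- **(P3)** If $k<k'$ and $l<l'$, then $c_{k,l}\prec c_{k',l'}$. If $k<l$, then $c_{k,k}\lhd c_{k,l}\lhd c_{l,l}$.

We write $x\lessgtr y$ if $x\prec y$, $x=y$ or $y\prec x$. Both $\lhd$ and $\lessgtr$ are unions of predicates, so they can be used in set terms and in universal CD-restrictions.

**Lemma 5.** *Suppose that $x\lhd y$, $x'\lhd y'$, $x\lessgtr x'$ and $y\lessgtr y'$. Then $x\prec x'$ iff $y\prec y'$, and $x=x'$ iff $y=y'$.*

*Proof.* If $x\prec x'$, then $x\prec y'$ by (P2). If $y'=y$ or $y'\prec y$, this would give $x\prec y$, contradicting (P1). Hence $y\prec y'$.

If $y\prec y'$, then again $x\prec y'$ by (P2). If $x'=x$ or $x'\prec x$, this would give $x'\prec y'$, contradicting (P1). Hence $x\prec x'$.

By symmetry, $x'\prec x$ iff $y'\prec y$. The claim about equality follows. ∎

*Two counted features.* One additional feature, which is not counted, turns the counters of Lemma 4 into a queue.

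**Theorem 5.** *Over Allen's interval algebra and over RCC8, consistency in $\mathcal{ALCOSCC}^{\#}(\mathfrak D)$ is undecidable, already with two counted features.*

*Proof.* Let $C'_M$ be the conjunction of $C_M$ and, for all letters $b,b'$, the concepts
$$\mathsf{succ}\big(\mathsf{msg}_b\subseteq(\mathtt{next}\,f\lhd\mathtt{next}\,h)\cap(\mathtt{next}\,h\lhd\mathtt{next}\,g)\big),$$
$$\forall\,\mathsf{msg}_b\,h,\ \mathsf{msg}_{b'}\,h.\,{\lessgtr}.$$
By Fact 3, it suffices to show that $C'_M$ is satisfiable iff $M$ has a path with a monotone matching.

Suppose that $C'_M$ is satisfied, and take the path and matching from Lemma 4(a). Let $e,e'$ be the successors that represent two matched pairs. Their $f$-values are related by $\lessgtr$, as are their $g$-values, since all of these are node values. Their $h$-values are related by $\lessgtr$ because of the new CD-restrictions. Applying Lemma 5 twice gives
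$$f(e)\prec f(e')\iff h(e)\prec h(e')\iff g(e)\prec g(e').$$
Thus the matching is monotone.

Conversely, let $\mu$ be a monotone matching for a path. Apply Lemma 4(b) to the chain $c_{1,1}\prec\dots\prec c_{n,n}$, and give the successor for the pair $(k,\mu(k))$ the $h$-value $c_{k,\mu(k)}$. The new succ-restrictions hold by (P3). Since $\mu$ is monotone, (P3) also shows that the $h$-values form a chain. Hence $C'_M$ is satisfied. ∎

*One counted feature.* Lemma 5 also transfers equality. We can use this to make the value of a feature depend only on a bit string stored at a successor. A lower bound on the number of values then forces all bit strings to occur among the successors of a single element. Appendix B turns this into a tiling reduction. Together with Theorem 2, it gives the following result.

**Theorem 6.** *Over Allen's interval algebra and over RCC8, consistency of $\mathcal{ALCOSCC}^{\#}(\mathfrak D)$ TBoxes with one counted feature is NExpTime-complete.*

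## 7 Conclusion

We have determined the complexity of counting distinct feature values in $\mathcal{ALCOSCC}(\mathfrak D)$ for the three standard concrete domains and any number of counted features. The condition of $\omega$-admissibility guarantees decidability for one counted feature, but not for two. Over the rationals, the second counted feature raises the complexity from ExpTime to Ackermann.

It remains open which other $\omega$-admissible domains allow two counted features, and whether the 2ExpTime bound of Theorem 2 is attained by some domain. The reductions behind Theorems 4 and 5 depend on finite branching, so a semantics with infinitely many successors would need a separate analysis.

## A Deciding Consistency: Proof of Lemma 1

Suppose that $\mathcal T$ has a model. Each element, together with its successors and the named elements, forms a star when every element is given the type that it has in the model. The profile of an element is the same in all of these stars that contain it. The set of these profiles is the required $\Pi$.

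Conversely, fix a witnessing star $S_\pi$ for each $\pi\in\Pi$. We construct individuals $x$, each with a profile $\pi(x)\in\Pi$, and a constraint system with a variable $f^x$ for each feature that is defined according to $\pi(x)$.

The *initial* individuals are the named elements of one of the stars, with the profiles they have there. The initial constraint system is the diagram of their values. We maintain the following invariant:

> The current system is finite and satisfiable. For each individual $x$ created so far, $\pi(x)$ lists the types of the initial individuals, and the current system contains the diagram that $\pi(x)$ prescribes for the variables of $x$ and of the initial individuals.

We process the individuals in breadth-first order. To process $x$, let $S=S_{\pi(x)}$. Map each named element of $S$ to the initial individual with the same names. Map each unnamed successor $e$ in $S$ to a fresh individual, whose profile is that of $e$ in $S$. This includes the center if it is unnamed and its own successor. Let the $r$-successors of $x$ be the images of the $r$-successors in $S$.

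Let $\mathfrak B_x$ be the diagram obtained by giving $x$ the values of the center of $S$, and giving the initial and fresh individuals the values of their preimages. If $x$ is initial, then the center of $S$ is its preimage, so these assignments agree.

The system $\mathfrak B_x$ is satisfiable. It shares with the current system exactly the variables of $x$ and of the initial individuals. On these, both restrict to the complete system prescribed by $\pi(x)$. By AP, their union is satisfiable, and we make it the current system. All profiles in $S$ contain the same information about the named elements, so the invariant is preserved.

By compactness, the union of all these systems has a solution. We use it to interpret the features. We interpret concept names according to the types, and individual names by the initial individuals. The resulting interpretation is finitely branching.

For each $x$, the map above is a bijection from the successors in $S_{\pi(x)}$ to the successors of $x$. It preserves roles, types and definedness of features. Since $\mathfrak B_x$ is complete, it also preserves the diagram of all values of the center and the successors. In particular, by JD, two such values are equal in $S_{\pi(x)}$ iff the corresponding values are equal in the interpretation.

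We can now show by induction on $C\in\mathcal M$ that $x$ satisfies $C$ iff $C$ belongs to its type. Names and Boolean connectives are immediate. CD-restrictions are preserved because diagrams are. For succ-restrictions, the induction hypothesis shows that the bijection preserves all set terms. Since it also preserves equalities and inequalities between values, all value terms keep their cardinalities. Types respect the inclusions of $\mathcal T$, so the interpretation is a model. ∎

## B Intervals and Regions: Proof of Theorem 6

The upper bound is Theorem 2. For hardness, we use the torus tiling problem, which is NExpTime-hard [6, 12]. An instance consists of a set $T$ of tiles, relations $H,V\subseteq T\times T$, a number $n\ge1$ in unary, and a word of at most $n$ tiles. It asks for a tiling of the $2^n\times2^n$ torus that respects $H$ horizontally and $V$ vertically, and whose first row starts with the given word.

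Let $m=2n$, and identify positions with bit strings of length $m$. Concept names $B^j_i$, for $j\in\{0,1,2\}$ and $1\le i\le m$, assign three bit strings $w^0(e),w^1(e),w^2(e)$ to each element $e$. Using the standard encoding of binary increment, we construct a Boolean concept $E$ of polynomial size which says the following:

- exactly one concept name $A_t$ with $t\in T$ holds;
- $w^1$ and $w^2$ are the right and the upper neighbour of $w^0$;
- if the given word prescribes the tile $t$ at $w^0$, then $A_t$ holds.

We use features $g^j_0,\dots,g^j_m$ and $h^j_1,\dots,h^j_m$, and role names $r$, $r_t$ and $r^j_{i,b}$. Let $C$ be the conjunction of the following concepts, for all $1\le i\le m$, $j,j'\in\{0,1,2\}$, $b\in\{0,1\}$ and $t,t'\in T$.

- **(B1)** $\mathsf{succ}(r\subseteq E)$, $\ \mathsf{succ}(r_t=r\cap A_t)$, $\ \mathsf{succ}(r^j_{i,1}=r\cap B^j_i)$ and $\mathsf{succ}(r^j_{i,0}=r\cap\neg B^j_i)$.
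- **(B2)** $\mathsf{succ}\big(r\subseteq(\mathtt{next}\,g^j_{i-1}\lhd\mathtt{next}\,h^j_i)\cap(\mathtt{next}\,h^j_i\lhd\mathtt{next}\,g^j_i)\big)$.
- **(B3)** $\forall\, r\,g^j_0,\ r\,g^{j'}_0.{=}$, $\ \ \forall\, r\,g^j_i,\ r\,g^{j'}_i.{\lessgtr}\ $ and $\ \forall\, r^j_{i,b}\,h^j_i,\ r^{j'}_{i,b}\,h^{j'}_i.{\lessgtr}$.
- **(B4)** $\neg\,\mathsf{succ}(|g^0_m[r]|<2^m)$.
- **(B5)** $\neg\exists\, r_t\,g^1_m,\ r_{t'}\,g^0_m.{=}$ if $(t,t')\notin H$, and $\neg\exists\, r_t\,g^2_m,\ r_{t'}\,g^0_m.{=}$ if $(t,t')\notin V$.

The concept $C$ has polynomial size, and its only counted feature is $g^0_m$.

Suppose that $d$ satisfies $C$. By (B2), all the features are defined at all $r$-successors of $d$. We claim that, for $r$-successors $e,e'$,
$$\text{if } w^j(e) \text{ and } w^{j'}(e') \text{ agree on their first } i \text{ bits, then } g^j_i(e)=g^{j'}_i(e'). \tag{2}$$

For $i=0$, this is part of (B3). For $i>0$, induction gives $g^j_{i-1}(e)=g^{j'}_{i-1}(e')$. The $i$-th bits agree, so $h^j_i(e)\lessgtr h^{j'}_i(e')$ by (B1) and (B3). By (B2) and Lemma 5, these two values are equal. Since also $g^j_i(e)\lessgtr g^{j'}_i(e')$, a second application of Lemma 5 proves (2).

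By (2), the value $g^0_m(e)$ depends only on $w^0(e)$. Hence (B4) implies that every position $w$ equals $w^0(e_w)$ for some $r$-successor $e_w$. Place the tile of $e_w$ at $w$. If $w'$ is the right neighbour of $w$, then $g^1_m(e_w)=g^0_m(e_{w'})$ by (2), so the two tiles are in $H$ by (B5). The vertical condition follows in the same way, and the initial word is enforced by $E$. We have obtained a tiling.

Conversely, suppose that a tiling exists. Give an element $d$ one $r$-successor $e$ for each position, with the concept names and roles required by (B1) and with the tile of that position. Let $k^j_i(e)$ be the integer whose binary notation is $1$ followed by the first $i$ bits of $w^j(e)$. Define
$$g^j_i(e):=c_{k,k}\quad\text{and}\quad h^j_i(e):=c_{k',k},\qquad\text{where } k=k^j_i(e),\ k'=k^j_{i-1}(e).$$

Here $k=2k'+b>k'$, where $b$ is the $i$-th bit of $w^j(e)$. Thus (B2) holds by (P3). All $g^j_0$-values equal $c_{1,1}$, and all $g^j_i$-values lie in the chain $(c_{k,k})_k$. For fixed $b$, the values $c_{k',2k'+b}$ also form a chain. This proves (B3).

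Finally, $g^j_m(e)=g^{0}_m(e')$ holds iff $w^j(e)=w^0(e')$. This gives (B4), and it gives (B5) because the tiling respects $H$ and $V$. Hence $d$ satisfies $C$. ∎
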